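# A universal antithetic generator for black-box simulation of ergodic Markov chains and reaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct two coupled random number streams, each exactly iid uniform, that can be fed to an unmodified simulation code. The construction depends on neither the model, the observable, nor the length of the run. Consider any code that uses a fixed number of inputs per step to simulate a Markov chain converging in total variation. Assume that the initial law has bounded density with respect to equilibrium, and that the observable and a solution of its Poisson equation are square integrable. We prove that the asymptotic covariance of the two time averages is minus the covariance produced by common random numbers from independent equilibrium starts. The pair is therefore asymptotically never worse than independent sampling, and its asymptotic variance is zero if the code synchronizes under common inputs. In the worst case over codes, no coupling of streams improves on this formula. We also treat Gillespie's exact direct method, for networks of volume $V$ with $C^2$ limiting rates, positive total rate and a polynomial moment bound. The same streams reduce the variance from order $V$ to $O(\sqrt V\log^2V)$. No model-independent coupling of a fixed number of streams achieves an exponent below $1/2$ for this method.

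**Keywords:** Stochastic simulation; Variance reduction; Antithetic sampling; Markov chains; Reaction networks

## 1. Introduction

The aim of this paper is to give antithetic sampling [1] a guarantee that needs no monotonicity, symmetry or linearity of the model. We are allowed to choose the joint law of the random numbers given to two runs of a code, and nothing else. Each run must receive iid uniform numbers, so that it remains an exact sample.

This is the setting of Maginnis, West and Dullerud [2], who ran a tau-leaping code on the inputs $U_k$ and $1-U_k$. They sought estimators that *dominate* independent sampling whatever the parameters of the model. They proved dominance for a class of affine rates and observed large gains in nonlinear examples. For general codes, however, reflection is not dominant. If a code chooses among three equally likely reactions by inversion, then $U_k$ and $1-U_k$ select the middle reaction at exactly the same steps. The variance of its estimated frequency is doubled.

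We instead reflect the *counts of patterns* in long blocks of inputs. When one stream has an excess of some pattern, the other has a nearly equal deficit. We prove three results about the resulting generator.

1. **Asymptotic dominance (Theorem 6).** Under the ergodicity and integrability assumptions (A1)–(A3) below, the asymptotic variance of the paired time average is $(\sigma^2-\sigma_\infty^2)/2$, against $\sigma^2/2$ for two independent runs. Here $\sigma_\infty^2\in[0,\sigma^2]$ is the asymptotic covariance of two runs with common random numbers and independent equilibrium starts. For synchronizing codes, $\sigma_\infty^2=\sigma^2$. These include every tau-leaping model, truncated at zero, that has a stationary law and in which each species can decay (Corollary 2).

2. **Optimality (Theorem 7).** For every coupling of any number of streams, and every value of $\sigma_\infty^2/\sigma^2$, there is a two-state code on which that coupling does no better.

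3. **Exact simulation at large volume (Theorems 8 and 9).** Under the regularity assumptions (V1)–(V3), the unmodified direct method of Gillespie [3] has paired variance $O(\sqrt V\log^2V)$ in place of order $V$. The exponent $1/2$ is optimal among model-independent couplings of a fixed number of streams.

The first result is a limit theorem, and we claim no rate for it. None of the results concerns tau-leaping with a fixed number of steps, which is the regime of the experiments in [2].

Earlier guarantees for antithetic chains use the structure of the model. Frigessi, Gåsemyr and Rue [4] treat attractive Gibbs samplers, and Craiu and Meng [5] treat monotone updates and observables. Other couplings are designed for particular dynamics [6,7]. In continuous time, Maginnis, West and Dullerud [8,9] built anticorrelated Poisson processes, computed their covariance, gave a sufficient condition for variance reduction, and demonstrated gains for networks numerically; see also [10].

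Latin hypercube sampling is model independent and is asymptotically never worse than independent sampling as the number $M$ of runs grows [11]. For fixed $M$, its general guarantee allows a loss by the factor $M/(M-1)$ [12]. Markov chain quasi-Monte Carlo can beat the Monte Carlo rate under suitable assumptions [13,14], but its inputs are not iid, so its paths do not have the law of the chain. Quasi-Monte Carlo methods for large ensembles of tau-leaping paths are studied in [15,16]. We know of no earlier model-independent pair of exact streams with any of the three properties above.

Several tools are borrowed. Dyadic binomial splitting is due to Komlós, Major and Tusnády [17], and antithetic binomial splitting appears in [9]. Shuffled inputs for Markov chains appear in [18]. We use the martingale approximation of [19] and Hoeffding's decomposition [20]. Our large-volume lower bound adapts the Fourier method of discrepancy theory [21], and its exponent is that of half-plane discrepancy [22].

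Section 2 defines the class of codes. Section 3 constructs the streams. Section 4 proves the dominance formula and its optimality, and Section 5 treats reaction networks.

## 2. Motivation and definitions

A *stream* is a sequence $U=(U_1,U_2,\dots)$ of iid uniform variables on $(0,1)$. If an estimator takes the values $S$ and $S'$ on two streams, then

$$\operatorname{Var}\frac{S+S'}2=\frac12\operatorname{Var}S+\frac12\operatorname{Cov}(S,S').$$

Dominance thus means that the covariance is nonpositive. Throughout, $\|\cdot\|$ is the $L^2$ norm, and inputs are integrated against Lebesgue measure.

### 2.1. Black-box Markov chain codes

A *code* is a measurable map $\varphi:E\times(0,1)^d\to E$, where $E$ is a standard Borel space. Given a stream and an observable $f$, it produces

$$X_k=\varphi(X_{k-1},\mathbf U_k),\qquad S_n=\sum_{k=1}^nf(X_{k-1},\mathbf U_k),\qquad \mathbf U_k=(U_{(k-1)d+1},\dots,U_{kd}).$$

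Any function of $X_k$ is an observable of this form. Primes denote the run driven by a second stream $U'$. Let $P$ be the transition kernel. We make three assumptions.

**(A1)** $P$ has an invariant probability $\pi$, and $\beta(k):=\int|P^k(x,\cdot)-\pi|(E)\,\pi(dx)\to0$.

**(A2)** $f\in L^2(\pi\otimes du)$ has mean $\mu$, and some $h\in L^2(\pi)$ solves $h-Ph=\int f(\cdot,u)\,du-\mu$.

**(A3)** $(X_0,X_0')$ is independent of the streams, and each of $X_0,X_0'$ has law at most $C_0\pi$ for some constant $C_0$.

Every aperiodic positive Harris recurrent chain satisfies (A1). A periodic chain can be treated on one cyclic class by grouping steps. Assumption (A2) holds, for example, if $\beta(k)$ decays geometrically and $f$ has a moment of order greater than two. On a countable space, (A3) allows both runs to start at the same fixed state of positive stationary probability.

Put $g(x,u)=f(x,u)-\mu+h(\varphi(x,u))-h(x)$. Then $\int g(x,u)\,du=0$ for $\pi$-almost every $x$, and

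$$S_n-n\mu=Q_n+h(X_0)-h(X_n),\qquad Q_n:=\sum_{k=1}^ng(X_{k-1},\mathbf U_k).\tag{1}$$

The process $Q_n$ is a martingale. Write

$$v(x)=\int g(x,u)^2\,du,\qquad \sigma^2=\int v\,d\pi.$$

### 2.2. The variance determined by the inputs

For a run with $X_0\sim\pi$, define

$$g_k(\mathbf U_1,\dots,\mathbf U_k)=\mathbb E[g(X_{k-1},\mathbf U_k)\mid\mathbf U_1,\dots,\mathbf U_k],\qquad\gamma_k=\|g_k\|^2.$$

Each $g_k$ has mean zero in its last argument. By invariance of $\pi$, the conditional expectation of $g_k$ given its last $\ell$ arguments is $g_\ell$ evaluated at those arguments. Hence $0\le\gamma_1\le\gamma_2\le\dots\le\sigma^2$. Set

$$\sigma_q^2=\frac{\gamma_1+\dots+\gamma_q}{q},\qquad\sigma_\infty^2=\lim_{k\to\infty}\gamma_k.$$

Let $X$ and $\widetilde X$ start independently from $\pi$ and use the *same* stream. They are conditionally independent given that stream, so

$$\sigma_\infty^2=\lim_{n\to\infty}\frac{\operatorname{Cov}(S_n,\widetilde S_n)}n,\qquad
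\sigma^2-\gamma_k=\frac12\big\|g(X_{k-1},\mathbf U_k)-g(\widetilde X_{k-1},\mathbf U_k)\big\|^2.\tag{2}$$

When $E$ is a Polish metric space, we call the code *synchronizing* if $\operatorname{dist}(X_k,\widetilde X_k)\to0$ in probability.

## 3. Constructing antithetic input streams

The streams are generated in blocks. A block is an array with $N$ rows, called *words*, of $m$ numbers each. It is filled one binary digit at a time. A third parameter $b\ge1$ is the number of digits of each entry that are remembered when later entries are generated. Let $F_n^{-1}$ be the quantile function of $\mathrm{Bin}(n,1/2)$, and put $J=b+\lceil\log_2N\rceil$.

---

**Algorithm 1.** One pair of blocks $W,W'$ with parameters $(m,b,N)$.

1. For $r=1,\dots,m$, and within this for $l=1,\dots,J$, perform *round* $(r,l)$:
   - The *class* of a row consists of the first $b$ digits of each of its entries $1,\dots,r-1$, together with the first $l-1$ digits of entry $r$.
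   - For each class $c$, let $n_c$ and $n_c'$ be its numbers of rows in $W$ and $W'$. Draw a fresh uniform $\xi_c$, and set $B_c=F_{n_c}^{-1}(\xi_c)$ and $B_c'=F_{n_c'}^{-1}(1-\xi_c)$.
   - Choose $B_c$ of these rows of $W$ uniformly at random. Set digit $l$ of entry $r$ to $1$ in the chosen rows, and to $0$ in the other rows of the class. Do the same in $W'$ with $B_c'$.
2. Fill all digits after the $J$th with independent fair bits.
3. Permute the rows of $W$ and of $W'$ by independent uniform permutations. Output each array row by row.

---

Classes from different rounds are regarded as distinct. Different pairs of blocks are generated independently.

### 3.1. Implementation architecture

A *schedule* gives the parameters $(m_j,b_j,N_j)$ of block $j\ge0$. Let $s_j=\sum_{l<j}m_lN_l$ be the number of inputs preceding that block. The schedule is *admissible for $d$, of order* $q\in\{1,2,\dots,\infty\}$, if $d$ divides $m_j$ and $s_j$ for all large $j$, and

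$$m_j/d\to q,\qquad b_j\to\infty,\qquad 2^{m_jb_j}/N_j\to0,\qquad m_jN_j/s_j\to0.\tag{3}$$

The *standard schedule* is defined as follows. Let $m_j=b_j$ be the largest factorial $m\ge2$ with $2^{m^2}\le16+\log(1+j)$. Let $s_j$ be the least multiple of $m_j$ that is at least $2j^2$, and put $N_j=(s_{j+1}-s_j)/m_j$. This is an integer because $m_j$ divides $m_{j+1}$. Block $j$ has length asymptotic to $4j$. The standard schedule is admissible of order $\infty$ for every $d$ at once.

This schedule is chosen to serve all our theorems simultaneously, and its word length grows extremely slowly. A user who knows $d$ can instead fix $m_j=qd$ and take $N_j=j+1$ and $b_j=\max\{1,\lfloor(\log_2N_j)/(2qd)\rfloor\}$. This gives an admissible schedule of order $q$.

Only occupied classes need to be processed. If the rows are kept grouped by class, a round costs $O(N)$ real arithmetic operations, including inversion of the binomial laws by summation. The first $n$ numbers of the standard streams therefore cost $O(n\log n)$ operations and $O(\sqrt n)$ storage.

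### 3.2. Error quantification for one block

**Lemma 1.** *Each of the two output sequences is exactly iid uniform.*

**Proof.** Condition on all previous rounds. A uniformly chosen subset of $n_c$ rows, of size $\mathrm{Bin}(n_c,1/2)$, has independent fair membership indicators. Different classes use independent randomness. Thus the new digits of $W$ are independent fair bits, independent of the past. The same holds for $W'$, since $1-\xi_c$ is uniform. Steps 2 and 3 preserve this law. □

Write $W_i,W_i'$ for the rows. For a class $c$ of round $(r,l)$, define a function $\psi_c$ on words as follows. It vanishes outside class $c$. On that class it equals $1$ or $-1$ according as digit $l$ of entry $r$ is $1$ or $0$. For a function $G$ on words, put

$$\Delta(G)=\sum_{i=1}^N\big(G(W_i)+G(W_i')\big).$$

We use Tusnády's inequality, in the form proved in [23] and stated in [24]. If $\xi$ is uniform and $Z$ is its standard normal quantile, then almost surely

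$$|2F_n^{-1}(\xi)-n-\sqrt n\,Z|\le2+Z^2/4.\tag{4}$$

**Lemma 2.** *The variables $\Delta(\psi_c)$ are centered and mutually orthogonal, and $\|\Delta(\psi_c)\|^2\le43$.*

**Proof.** We have $\Delta(\psi_c)=(2B_c-n_c)+(2B_c'-n_c')$. Given the previous rounds, the variables belonging to one round are centered and independent. This proves orthogonality.

Let $Z$ be the normal quantile of $\xi_c$, which is independent of $(n_c,n_c')$. Applying (4) to $\xi_c$ and to $1-\xi_c$ gives

$$|\Delta(\psi_c)|\le\big|\sqrt{n_c}-\sqrt{n_c'}\big|\,|Z|+4+Z^2/2.$$

By Lemma 1, both counts have law $\mathrm{Bin}(N,p_c)$, where $p_c$ is the probability of the class. Therefore

$$\big\|\sqrt{n_c}-\sqrt{Np_c}\big\|^2\le\frac{\operatorname{Var}n_c}{Np_c}\le1,$$

and likewise for $n_c'$. It follows that $\|\Delta(\psi_c)\|\le2+\sqrt{20.75}<\sqrt{43}$. □

The *Haar coefficient* of a function on a dyadic interval is half the difference between its averages on the right and left halves.

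**Lemma 3.** *Let $G$ be a centered, square-integrable function on words.*

*(a) If $G$ depends only on the first $b$ digits of each entry, then $\|\Delta(G)\|^2\le43\cdot2^{mb}\|G\|^2$.*

*(b) Suppose $G(w)=\sum_{r=1}^mG_r(w_r)$ with centered $G_r$. Suppose that, for each $r$ and each dyadic length, the squared Haar coefficients of $G_r$ on intervals of that length sum to at most $\Gamma$. Then $\|\Delta(G)\|^2\le90\cdot2^{mb}J\,\Gamma$.*

**Proof.** (a) The $\psi_c$ from rounds with $l\le b$ form the Haar basis of the centered functions of these $mb$ digits. Each has $\|\psi_c\|^2\ge2^{-mb}$. The squared coefficients of $G$ thus sum to at most $2^{mb}\|G\|^2$, and Lemma 2 applies.

(b) Let $G^J$ be the conditional expectation of $G$ given the first $J$ digits of each entry. Each Haar function of entry $r$ occurring in $G^J$ is a sum of $2^{b(r-1)}$ functions $\psi_c$. Lemma 2 gives

$$\|\Delta(G^J)\|^2\le43J\Gamma\sum_{r=1}^m2^{b(r-1)}\le43\cdot2^{mb}J\Gamma.$$

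Also $\|G-G^J\|^2\le2m\Gamma2^{-J}$. By Lemma 1,

$$\|\Delta(G-G^J)\|^2\le4N\|G-G^J\|^2\le2\cdot2^{mb}\Gamma.$$

The triangle inequality completes the proof. □

Independent blocks would give $\|\Delta(G)\|^2=2N\|G\|^2$. The bounds in Lemma 3 grow at most logarithmically in $N$.

## 4. Analytical results for long-run averages

Assume (A1) and (A2), and consider words of $p$ steps, so that $m=pd$. Let $G(x,w)$ be the increment of the martingale $Q$ when the code starts at $x$ and reads the word $w$. Put $\bar G(w)=\int G(x,w)\,\pi(dx)$. Then

$$\int G(x,w)\,dw=0,\qquad\int G(x,w)^2\,dw=\sum_{k=0}^{p-1}P^kv(x),\qquad\bar G=\sum_{k=1}^pg_k.\tag{5}$$

The $g_k$ are orthogonal, so $\|\bar G\|^2=p\sigma_p^2$, while $\|G\|^2=p\sigma^2$.

Let $\Pi_b$ denote conditional expectation given the first $b$ digits of every input. The first lemma shows that the generator eventually resolves $\bar G$.

**Lemma 4.** *There are numbers $\delta_b\to0$ such that $\|\bar G-\Pi_b\bar G\|\le\delta_b\sqrt p$ for every $p$.*

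**Proof.** Put $\delta_b=\sup_k\|g_k-\Pi_bg_k\|$. The functions $g_k-\Pi_bg_k$ have mean zero in their last arguments and so are orthogonal. This gives the inequality.

For $k\ge\ell$, the squared distance from $g_k$ to $g_\ell$ of the last $\ell$ arguments is $\gamma_k-\gamma_\ell$. Hence

$$\delta_b\le(\sigma_\infty^2-\gamma_\ell)^{1/2}+\max_{k\le\ell}\|g_k-\Pi_bg_k\|.$$

Let $b\to\infty$, using martingale convergence, and then let $\ell\to\infty$. □

The next lemma is the key to dominance. It shows that shuffling removes everything except $\bar G$, even when the code never forgets its initial state under common inputs.

Let $Y_0\sim\pi$ be independent of iid uniform words $W_1,\dots,W_N$, and let $Y_i$ be the state after $i$ words. For a function of $(Y_0,W_1,\dots,W_N)$, let $\operatorname{Sym}$ denote its average over all $N!$ orders of the words, with $Y_0$ fixed.

**Lemma 5.** *There are numbers $\varepsilon_N\to0$ such that, for every $p$,*

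$$\Big\|\operatorname{Sym}\sum_{i=1}^NG(Y_{i-1},W_i)-\sum_{i=1}^N\bar G(W_i)\Big\|\le\varepsilon_N\sqrt{Np}.\tag{6}$$

**Proof.** Put $H=G-\bar G$, so that $\|H\|\le\sigma\sqrt p$. The function inside the norm is $\sum_i\operatorname{Sym}H(Y_{i-1},W_i)$. Fix $2\le\ell\le N$. For $i\ge\ell$, write

$$H(Y_{i-1},W_i)=A(Y_{i-\ell};W_{i-\ell+1},\dots,W_i).$$

The kernel $A$ has mean zero in its last word. Integrating out its other words gives

$$A_1(y;w)=\int G(x,w)\,\big(P^{(\ell-1)p}(y,dx)-\pi(dx)\big).$$

Let $A_2(y;w_1,\dots,w_\ell)=A(y;w_1,\dots,w_\ell)-A_1(y;w_\ell)$. Then $\|A_2\|\le\sigma\sqrt p$. Moreover, $A_2$ has conditional mean zero given $y$ and any one of its words.

First average only over permutations of the last $r=N-i+\ell$ words. These permutations leave $Y_{i-\ell}$ fixed. The average of the $A_1$ term has norm $\|A_1\|/\sqrt r$.

The average of the $A_2$ term runs over ordered $\ell$-tuples of distinct indices. Two of its summands are orthogonal unless their tuples share at least two indices. The fraction of pairs of tuples that do so is at most

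$$\binom\ell2\frac{\ell(\ell-1)}{r(r-1)}\le\frac{\ell^4}{r^2}.$$

This average therefore has norm at most $\ell^2\sigma\sqrt p/r$.

Averaging further over all permutations cannot increase an $L^2$ norm. Sum over $r=\ell,\dots,N$, and bound each term with $i<\ell$ by $\sigma\sqrt p$. The left side of (6) is then at most

$$2\sqrt N\,\|A_1\|+\sigma\sqrt p\,(\ell+\ell^2\log N).\tag{7}$$

It remains to bound $A_1$. The measure $\eta_y=|P^{(\ell-1)p}(y,\cdot)-\pi|$ has mass at most $2$. Its average over $y\sim\pi$ is dominated by $2\pi$ and has mass $\beta((\ell-1)p)\le\beta(\ell-1)$. For any $R>0$, use $v\le R+(v-R)_+$, Cauchy–Schwarz and (5) to obtain

$$\|A_1\|^2\le2\int\pi(dy)\int\eta_y(dx)\sum_{k<p}P^kv(x)
\le2p\Big(R\,\beta(\ell-1)+2\int(v-R)_+\,d\pi\Big).$$

Insert this in (7) and divide by $\sqrt{Np}$. The resulting bound does not depend on $p$. Let $N\to\infty$, then $\ell\to\infty$, and then $R\to\infty$. □

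**Theorem 6.** *Assume (A1)–(A3). Generate $U,U'$ by Algorithm 1, with a schedule admissible for $d$ of order $q$. Then*

$$\lim_{n\to\infty}\frac{\operatorname{Var}S_n}n=\sigma^2,\qquad\lim_{n\to\infty}\frac{\operatorname{Cov}(S_n,S_n')}n=-\sigma_q^2\le0.$$

*Consequently the estimator $\Psi_n=(S_n+S_n')/(2n)$ satisfies*

$$\lim_{n\to\infty}n\,\mathbb E(\Psi_n-\mu)^2=\frac{\sigma^2-\sigma_q^2}2,\tag{8}$$

*whereas independent streams give $\sigma^2/2$. With the standard schedule, (8) holds with $q=\infty$ for every code and observable satisfying the assumptions.*

**Proof.** Every $X_k$ and $X_k'$ has law at most $C_0\pi$. The boundary terms in (1) are thus bounded in $L^2$, and we may work with $Q_n$ and $Q_n'$.

By (A1) and truncation of $v$, we have $P^kv\to\sigma^2$ in $L^1(\pi)$. Hence

$$\frac{\mathbb EQ_n^2}n=\frac1n\sum_{k<n}\mathbb E\,P^kv(X_0)\to\sigma^2,$$

and likewise for $Q_n'$. For independent streams the two martingales are orthogonal, which gives the value $\sigma^2/2$.

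Now take a block $j$ with $d\mid m_j$ and $d\mid s_j$. Write $(m,b,N)$ for its parameters and $p=m/d$. Let $D_j,D_j'$ be the increments of the two martingales over this block, and set

$$L=\sum_{i=1}^N\bar G(W_i),\qquad L'=\sum_{i=1}^N\bar G(W_i').$$

Condition on the initial states, all earlier blocks, and the two arrays just before Step 3. Then $D_j$ and $D_j'$ depend on independent permutations. Therefore

$$\mathbb E[D_jD_j']=\mathbb E[(\operatorname{Sym}D_j)(\operatorname{Sym}D_j')].$$

In each run, the state at the start of the block is independent of the block and has law at most $C_0\pi$. Lemma 5 gives

$$\|\operatorname{Sym}D_j-L\|+\|\operatorname{Sym}D_j'-L'\|\le2\sqrt{C_0}\,\varepsilon_N\sqrt{Np}.$$

Lemma 3(a), applied to $\Pi_b\bar G$, and Lemma 4 give

$$\|L+L'\|\le\sigma\sqrt{43\cdot2^{mb}p}+2\delta_b\sqrt{Np}.$$

By (3), both right sides are $o(\sqrt{Np})$ as $j\to\infty$. Since $\|L\|^2=\|L'\|^2=Np\,\sigma_p^2$, we conclude that

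$$\mathbb E[D_jD_j']=-\|L\|^2+\mathbb E[L(L+L')]+o(Np)=-Np\,\big(\sigma_q^2+o(1)\big).$$

Both $D_j$ and $D_j'$ have mean zero given the initial states and all earlier blocks of both streams. Increments from different blocks are therefore orthogonal. The finitely many initial blocks contribute $O(1)$ in $L^2$. The final incomplete block contributes $o(\sqrt n)$, by the last condition in (3). Summing over blocks gives $\mathbb E[Q_nQ_n']/n\to-\sigma_q^2$. The remaining assertions follow from (1). □

**Corollary 1.** *Under (A1)–(A3), the standard streams give $\mathbb E(\Psi_n-\mu)^2=o(1/n)$ for every synchronizing code.*

**Proof.** Approximate $g$ in $L^2(\pi\otimes du)$ by bounded Lipschitz functions. For such a function, the difference in the second identity of (2) tends to zero in $L^2$. Both arguments there have law $\pi\otimes du$, so the approximation error is uniform in $k$. Hence $\sigma_\infty^2=\sigma^2$. □

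Without synchronization, the residual variance in (8) cannot be removed by a better generator, even one with more streams.

**Theorem 7.** *Let $U^{(1)},\dots,U^{(M)}$ be streams with any joint law, and let $\rho\in[0,1]$. There are a two-state code with $d=1$ and a bounded observable, satisfying (A1) and (A2) with $\sigma^2=1$ and $\sigma_\infty^2=\rho$, such that runs from a common fixed state satisfy*

$$\limsup_{n\to\infty}\frac1n\operatorname{Var}\sum_{r=1}^MS_n^{(r)}\ge M(1-\rho).$$

For even $M$, independent standard pairs attain equality, by Theorem 6.

**Proof.** We choose the code at random, independently of the streams. Let $\epsilon_1,\epsilon_2,\dots$ be independent fair signs. Put $\chi=\epsilon_l$ on $(1/(l+1),1/l]$, and define

$$E=\{-1,1\},\qquad\varphi(x,u)=x\chi(u),\qquad X_0=1,\qquad\kappa=\int_0^1\chi(u)\,du.$$

Let $\Lambda$ be the first index with $\epsilon_\Lambda\ne\epsilon_1$. It has geometric tails, and $1-|\kappa|\ge2/(\Lambda(\Lambda+1))$. Thus $(1-|\kappa|)^{-1}$ has moments of all orders, and almost every such code satisfies (A1).

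For fixed $\chi$, put $T_n=X_1+\dots+X_n$. From $\mathbb EX_k=\kappa^k$ and $\mathbb EX_jX_k=\kappa^{|j-k|}$ we get

$$|\mathbb ET_n|\le\frac1{1-|\kappa|},\qquad\mathbb ET_n^2\le\frac{2n}{1-|\kappa|},\qquad\frac{\operatorname{Var}T_n}n\to\sigma_\chi^2:=\frac{1+\kappa}{1-\kappa}.\tag{9}$$

Let $C_n(\chi)=\sum_{r\ne r'}\operatorname{Cov}(T_n^{(r)},T_n^{(r')})$. For fixed values of the inputs, $X_j^{(r)}X_k^{(r')}$ is a monomial in the signs $\epsilon_l$. Its average over the signs is $0$ or $1$. Writing $\mathbb E_\chi$ for that average, we obtain

$$\mathbb E_\chi C_n(\chi)\ge-M^2\,\mathbb E_\chi(1-|\kappa|)^{-2}.$$

By (9), $|C_n(\chi)|/n$ has an integrable bound independent of $n$. The reverse Fatou lemma gives $\mathbb E_\chi\limsup_nC_n(\chi)/n\ge0$. We can therefore fix $\chi$ with $|\kappa|<1$ such that

$$\limsup_{n\to\infty}\frac1n\operatorname{Var}\sum_rT_n^{(r)}\ge M\sigma_\chi^2.\tag{10}$$

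Take $f(x,u)=a_1\sqrt3\,(2u-1)+a_2x\chi(u)$, with $a_1^2=\rho$ and $a_2^2\sigma_\chi^2=1-\rho$. The Poisson equation is solved by $h(x)=a_2\kappa x/(1-\kappa)$, which gives

$$g(x,u)=a_1\sqrt3\,(2u-1)+a_2x\,\frac{\chi(u)-\kappa}{1-\kappa}.$$

In a stationary run, the state is uniform given the inputs. Hence $\sigma^2=1$ and $\gamma_k=\rho$ for all $k$.

Finally, $\sum_rS_n^{(r)}$ is the sum of a term proportional to $a_1$ and the term $a_2\sum_rT_n^{(r)}$. Choose a subsequence realizing (10). Choose the sign of $a_1$ so that the covariance of these two terms is nonnegative infinitely often along it. At those times the variance is at least $a_2^2\operatorname{Var}\sum_rT_n^{(r)}$, which proves the claim. □

## 5. Results for reaction network samplers

Consider a network with $D$ species and $I$ channels. Channel $i$ has a nonzero jump vector $\nu^i\in\mathbb Z^D$.

### 5.1. Nonlinear tau-leaping systems

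The time-homogeneous version of the chain in [2] is

$$X_k=\Big(X_{k-1}+\sum_{i=1}^IR_k^i\,\nu^i\Big)_+ .$$

Here negative coordinates are set to zero, and $R_k^i$ is the quantile of $\mathrm{Pois}(\lambda^i(X_{k-1}))$ at $U_{(k-1)I+i}$. This is a code with $d=I$, so Theorem 6 applies to it whenever (A1)–(A3) hold. A mild structural condition gives complete cancellation.

**Corollary 2.** *Let the rates $\lambda^i$ be arbitrary finite nonnegative functions, and suppose the chain has a stationary law $\pi$. Suppose each species has a decay channel, which removes one molecule of that species only and has positive rate whenever the species is present. Then (A1) holds. For every observable satisfying (A2) and every initial state of positive stationary probability, the standard streams give $\mathbb E(\Psi_n-\mu)^2=o(1/n)$.*

**Proof.** Let $K$ be a finite set of states. Take the inputs of the decay channels sufficiently close to $1$, and all other inputs sufficiently close to $0$. Then no other channel fires, and every state of $K$ is sent to $0$. This event has some probability $c_K>0$.

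In particular, $P(x,0)>0$ for every $x$, including $x=0$. So $\pi$ is carried by a single aperiodic positive recurrent class, and (A1) follows.

For the two runs in (2), the probabilities $p_k=\mathbb P(X_k\ne\widetilde X_k)$ are nonincreasing. If their limit $p$ were positive, we could choose $K$ with $\pi(K^c)<p/4$. This would give $p_{k+1}\le p_k-c_Kp/2$ for every $k$, which is impossible. The code is thus synchronizing, and Corollary 1 applies. □

### 5.2. Exact simulation at large volume

Let $X(t)$ be the continuous-time chain with intensities $\lambda_V^i$, and put $\lambda_V^0=\sum_i\lambda_V^i$. At step $k$, from state $y$, the direct method [3] waits for time $-\log U_{2k-1}/\lambda_V^0(y)$. It then fires the least channel $i$ with

$$U_{2k}\le\frac{\lambda_V^1(y)+\dots+\lambda_V^i(y)}{\lambda_V^0(y)}.$$

We assume the classical scaling [25], in the following form.

**(V1)** There are $a^1,\dots,a^I\in C^2(\mathbb R^D)$ and a solution of $\dot x=\sum_i\nu^ia^i(x)$ on $[0,T]$. Along this solution, $a^i\ge0$ for all $i$, and $a^0:=\sum_ia^i>0$.

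**(V2)** $X(0)=Vx(0)+O(1)$ is deterministic. Also $\lambda_V^i(y)=Va^i(y/V)+O(1)$, uniformly over reachable $y$ with $y/V$ in a fixed neighborhood of $x([0,T])$.

**(V3)** The chain is nonexplosive, and $\sup_{t\le T}\mathbb E|X(t)|^4$ is bounded by a polynomial in $V$.

The rates in these assumptions may be of mass-action type, of any order. Individual rates may vanish, and the trajectory may touch the boundary of the orthant.

**Theorem 8.** *Assume (V1)–(V3), and drive two runs of the direct method by the standard streams. Each run is an exact sample of the chain, and for $V\ge2$,*

$$\sup_{t\le T}\mathbb E\big|X(t)+X'(t)-2Vx(t)\big|^2\le C\sqrt V\log^2V.$$

*For two independent runs, the trace of the variance of the sum is of order $V$ at each fixed $t\in(0,T]$.*

**Proof.** Exactness follows from Lemma 1. Fix $t\le T$. Constants are uniform in $t$, and we may take $V$ large. The first three steps concern a single run.

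*Step 1: the jump chain.* Let $Y_k$ and $T_k$ be the state and time after $k$ jumps, and put $Z_k=(Y_k/V,T_k)$. Then $Z_k=Z_{k-1}+F_k/V$, where $F_k$ consists of the jump vector and $V$ times the waiting time. Near the limiting trajectory, the conditional mean of $F_k$ is $B(Z_{k-1})+O(1/V)$, where

$$B(x,\tau)=\big(\bar\nu(x),\,1/a^0(x)\big),\qquad\bar\nu=\sum_i\nu^ia^i/a^0.$$

Extend $x(\cdot)$ to $[0,T+\delta]$ for a small $\delta>0$, and put $s(\tau)=\int_0^\tau a^0(x(r))\,dr$. The curve defined by $z(s(\tau))=(x(\tau),\tau)$ solves $z'=B(z)$. Write $z_k=z(k/V)$ and $n=\lfloor Vs(T+\delta)\rfloor$.

Fix a small $\epsilon<\delta/2$, and let $\varrho$ be the first $k$ with $|Z_k-z_k|>\epsilon$. For $k\le\varrho\wedge n$, we have $|F_k|\le C(1+|\log U_{2k-1}|)$. Burkholder's inequality and the discrete Gronwall inequality give, for every $r\ge2$,

$$\Big(\mathbb E\max_{k\le n\wedge\varrho}|Z_k-z_k|^r\Big)^{1/r}\le C_rV^{-1/2}.\tag{11}$$

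The event $\mathcal G=\{\varrho>n\}$ therefore fails with probability smaller than any power of $1/V$.

Let $K=\min\{k:T_k>t\}$, $\kappa=K\wedge\varrho\wedge n$, and $k_*=\lfloor Vs(t)\rfloor$. On $\mathcal G$ we have $T_n>T$, so $\kappa=K$. The time coordinate of $z$ has derivative bounded below. Since $T_{K-1}\le t<T_K$, it follows from (11) that

$$\mathbb E|\kappa-k_*|\le C\sqrt V.\tag{12}$$

*Step 2: expansion along the flow.* Let $w(x,\tau)$ be the value at time $t$ of the ODE solution that equals $x$ at time $\tau$. Near the curve $z$, this function has bounded first and second derivatives. It satisfies $\nabla w\,B=0$, and it equals $x(t)$ on the curve.

On $\mathcal G$ we have $X(t)=Vw(Y_{K-1}/V,t)$. The point $(Y_{K-1}/V,t)$ lies within $|F_K|/V$ of $Z_K$. Taylor's formula gives, on $\mathcal G$,

$$X(t)-Vx(t)=\sum_{k\le\kappa}\nabla w(Z_{k-1})F_k+O\Big(1+\max_{k\le n}|F_k|+\frac1V\sum_{k\le n}|F_k|^2\Big).$$

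The remainder on $\mathcal G$ has $L^2$ norm $O(\log V)$. The left side and the stopped sum both have polynomially bounded fourth moments, using (V3) for the former. Their contributions outside $\mathcal G$ are thus $o(1)$ in $L^2$.

*Step 3: freezing the state.* For $k\le k_*$, let $x_{k-1}$ be the spatial part of $z_{k-1}$. Let $i_k(u)$ be the channel selected by $u$ under the rates $a^i(x_{k-1})$. Define the centered function

$$\zeta_k(u_1,u_2)=\nabla_xw(z_{k-1})\big(\nu^{i_k(u_2)}+\bar\nu(x_{k-1})\log u_1\big).$$

Since $\partial_\tau w=-a^0\,\nabla_xw\,\bar\nu$, this is the summand of Step 2 with the state and rates replaced by their limits. Consider the differences

$$\nabla w(Z_{k-1})F_k\mathbf 1_{\{k\le\kappa\}}-\zeta_k(\mathbf U_k)\mathbf 1_{\{k\le k_*\}}.$$

Their conditional means given the past are $O(1/V)$.

For $k\le\kappa\wedge k_*$, the two sets of channel thresholds differ by at most $C(|Z_{k-1}-z_{k-1}|+1/V)$. This also bounds the probability of selecting different channels, and hence the conditional second moment of the difference. For $k$ between $\kappa$ and $k_*$, that moment is at most $C$. Martingale orthogonality, (11) and (12) now yield

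$$\Big\|X(t)-Vx(t)-\sum_{k\le k_*}\zeta_k(\mathbf U_k)\Big\|^2\le C\sqrt V.\tag{13}$$

The covariance matrix of $\zeta_k$ is

$$\nabla_xw\Big(\sum_i\frac{a^i}{a^0}\,\nu^i\nu^{i\top}\Big)\nabla_xw^\top .$$

As $\nabla_xw$ is invertible, its trace is bounded above and away from zero. Together with (13), this proves the assertion about independent runs.

*Step 4: cancellation.* The first $2k_*$ inputs meet $O(\sqrt V)$ blocks. Each has length $O(\sqrt V)$ and consists of whole steps. Discard the last incomplete block. In each complete block, replace every $\zeta_k$ by the function belonging to the first step of that block.

The threshold comparison in Step 3 also gives $\|\zeta_k-\zeta_l\|^2\le C|k-l|/V$. Within either stream the summands are independent and centered. These two changes therefore cost $O(\sqrt V)$ in squared $L^2$ norm.

Each coordinate of a frozen $\zeta_k$ is a bounded multiple of $\log u_1+1$, plus a centered bounded step function of $u_2$ with at most $I$ pieces. Such a step function has at most $I$ nonzero Haar coefficients at each dyadic length. By scaling, the coefficient of $\log u$ on $[l2^{-j},(l+1)2^{-j})$ is $O(1/(l+1))$, uniformly in $j$. Thus Lemma 3(b) applies with $\Gamma=O(1)$.

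In all the blocks concerned, $2^{mb}=O(\log V)$ and $J=O(\log V)$. The paired sum over one block has second moment $O(\log^2V)$. These sums are independent and centered, so their total has second moment $O(\sqrt V\log^2V)$. Applying (13) to both runs completes the proof. □

Integration over $t$ gives the same bound for the pathwise mean-square error. After charging for the cost of the generator, the gain over independent sampling is still at least of order $\sqrt V/\log^3V$.

### 5.3. Optimality of the volume exponent

Fix a $C^2$ function $\theta$ that equals $0$ on $(-\infty,-1]$, equals $1$ on $[1,\infty)$, and is strictly increasing in between. For $(\alpha_0,\alpha_1)\in[-5,5]\times[-1,1]$, consider the network with $X(0)=0$ and

$$\nu^1=(1,1),\qquad\nu^2=(0,1),\qquad\lambda_V^1(y)=V\theta(\alpha_0+\alpha_1y_2/V),\qquad\lambda_V^2=V-\lambda_V^1.$$

These networks satisfy (V1)–(V3) with $T=1$, uniformly in the parameters.

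**Theorem 9.** *There is $c>0$ such that the following holds for every $M$ and all sufficiently large $V$. For any joint law of $M$ streams, which may depend on $V$, the direct method satisfies*

$$\bar v:=\sup_{\alpha_0,\alpha_1}\operatorname{Var}\sum_{r=1}^MX_1^{(r)}(1)\ge\frac{c\sqrt V}M.$$

**Proof.** The number $K^{(r)}$ of jumps of run $r$ by time $1$ is Poisson with mean $V$. It does not depend on the parameters, and it is independent of the even-numbered inputs of that run.

Let $\mathcal P$ be the multiset of points

$$(\eta,\tau)=\big(\theta^{-1}(U_{2k}^{(r)}),\,(k-1)/V\big),\qquad1\le r\le M,\quad1\le k\le K^{(r)}.$$

Then $\sum_rX_1^{(r)}(1)$ counts the points with $\eta-\alpha_1\tau\le\alpha_0$. Define

$$\widehat{\mathcal P}(\xi,\omega)=\sum_{(\eta,\tau)\in\mathcal P}e^{-\mathrm i(\xi\eta+\omega\tau)},\qquad R(\xi,\omega)=\mathbb E\big|\widehat{\mathcal P}-\mathbb E\widehat{\mathcal P}\big|^2.$$

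Condition the contribution of one run on $K^{(r)}$. Its conditional variance is at most $K^{(r)}$, and its conditional mean is a $1$-Lipschitz function of $K^{(r)}$. Its variance is thus at most $2V$. Whatever the coupling,

$$R\le2M^2V.\tag{14}$$

Put $\Omega=\sqrt{128}\,\pi\|\theta'\|M\sqrt V$, and let $\mathcal C=\{|\omega|\le|\xi|\le\Omega\}$. We bound the integral of $R$ over $\mathcal C$ from both sides.

*Upper bound.* Fix $\alpha_1$. For $a\in\mathbb R$, let $Z(a)$ count the points with $a<\eta-\alpha_1\tau\le a+1/\Omega$. For $|a|\le4$ this is a difference of two of the counts in the theorem, so $\operatorname{Var}Z(a)\le4\bar v$.

For $|a|>4$, $Z(a)$ vanishes unless some $K^{(r)}$ exceeds $2V$. Also $\int Z(a)^2\,da\le|\mathcal P|^2$. Poisson tail bounds therefore give, for large $V$,

$$\int_{\mathbb R}\operatorname{Var}Z(a)\,da\le32\bar v+1.$$

The Fourier transform of $Z$ is $\widehat{\mathcal P}(\xi,-\alpha_1\xi)$ times a deterministic factor. This factor has modulus at least $1/(2\Omega)$ when $|\xi|\le\Omega$. Plancherel's theorem gives

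$$\int_{-\Omega}^{\Omega}R(\xi,-\alpha_1\xi)\,d\xi\le8\pi\Omega^2(32\bar v+1).$$

Integrate over $\alpha_1\in[-1,1]$ and substitute $\omega=-\alpha_1\xi$ to obtain

$$\iint_{\mathcal C}R\le16\pi\Omega^3(32\bar v+1).\tag{15}$$

*Lower bound.* Put $\epsilon=1/(8M)$ and

$$\phi(\xi,\omega)=\big(1-|\xi|/\Omega\big)_+\big(1-|\omega|/(\epsilon\Omega)\big)_+ .$$

This function has integral $\epsilon\Omega^2$ and a nonnegative Fourier transform. Expand $|\widehat{\mathcal P}|^2$ and retain only the diagonal terms. This gives

$$\iint\phi\,\mathbb E|\widehat{\mathcal P}|^2\ge\epsilon\Omega^2\,\mathbb E|\mathcal P|=\frac{\Omega^2V}8.$$

Each $\eta$ has density $\theta'$, so

$$\mathbb E\widehat{\mathcal P}(\xi,\omega)=M\,\widehat{\theta'}(\xi)\sum_{k\ge1}\mathbb P(K^{(1)}\ge k)\,e^{-\mathrm i\omega(k-1)/V}.$$

For large $V$ we have $\epsilon\Omega\le\pi V$. Apply Plancherel's theorem in $\xi$ and Parseval's identity on $|\omega|\le\pi V$. Since $\sum_k\mathbb P(K^{(1)}\ge k)^2\le V$,

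$$\iint\phi\,|\mathbb E\widehat{\mathcal P}|^2\le4\pi^2\|\theta'\|^2M^2V^2=\frac{\Omega^2V}{32}.$$

The part of the support of $\phi$ outside $\mathcal C$ has area $2\epsilon^2\Omega^2$. By (14), it contributes at most $\Omega^2V/16$ to $\iint\phi R$. Hence

$$\iint_{\mathcal C}R\ge\Omega^2V\Big(\frac18-\frac1{32}-\frac1{16}\Big)=\frac{\Omega^2V}{32}.$$

Comparison with (15) gives $32\bar v+1\ge V/(512\pi\Omega)$, which proves the theorem. □

Theorem 9 concerns the direct method driven by streams chosen without knowledge of the rates. It does not restrict couplings that use the rates.

## 6. Conclusions

Under (A1)–(A3), Algorithm 1 provides an exact black-box antithetic scheme that asymptotically dominates independent sampling. With the standard schedule, the variance it removes is precisely the part determined by the inputs. This is all of the asymptotic variance for synchronizing codes, and in the worst case no coupling of streams removes more. Under (V1)–(V3), the same streams attain the optimal model-independent volume exponent for Gillespie's direct method.

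Two questions remain open. The first is how fast the limit in Theorem 6 can be approached, for natural classes of codes and well-chosen schedules. The second is whether the logarithmic gap between Theorems 8 and 9 can be closed.
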